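\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fock}{\mathcal{F}^2(\C)}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{On the limits of stability from samples in Gabor phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Sampled Gabor phase retrieval} asks for a signal, given the moduli of its Gabor transform on a discrete set. On a lattice, some signals are known to be determined by these data, but ambiguous signals are dense. We show that uniqueness can nevertheless be improved to Lipschitz stability. For every Gaussian Gabor frame, we construct a dense linear subspace of $L^2(\R)$ at each point of which recovery is Lipschitz stable from $\ell^2$ to $L^2$. The constant depends on the signal, and all competitors in $L^2(\R)$ are allowed. We then prove matching lower bounds for lattices of density greater than one. Let $a$ be the largest spacing of equidistant parallel lines covering such a lattice. The exponential decay rates of the Gabor transforms of non-zero Lipschitz stable signals fill exactly the open interval $(0,\pi/a)$. For a decay rate $\kappa\geq\pi/a$, the supremum of the possible H\"older exponents is $\pi/(a\kappa)$.
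\end{abstract}

\section{Introduction}

In a \emph{phase retrieval} problem, one observes the moduli of linear measurements and tries to find the object that produced them. In ptychography and in audio processing, the measurements are values of a short-time Fourier transform. We consider the window $\varphi(t)=2^{1/4}\e^{-\pi t^2}$, that is, the \emph{Gabor transform}
\[
\mathcal{G}f(x,\omega):=\int_\R f(t)\varphi(t-x)\e^{-2\pi\ii t\omega}\dd t,\qquad f\in L^2(\R),
\]
and suppose that $|\mathcal{G}f|$ is known on a discrete set $\Lambda\subset\R^2$. A constant phase factor cannot be detected, so signals and data are compared through
\[
d(f,g):=\min_{|c|=1}\|g-cf\|_2,\qquad
\eps_\Lambda(f,g):=\big\||\mathcal{G}f|-|\mathcal{G}g|\big\|_{\ell^2(\Lambda)}.
\]
For $0<\alpha\leq1$, we call $f$ \emph{$\alpha$-H\"older stable on $\Lambda$} if there is a constant $C$ such that
\begin{equation}\label{eq:stable}
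d(f,g)\leq C\big(\eps_\Lambda(f,g)+\eps_\Lambda(f,g)^\alpha\big)\qquad\text{for all }g\in L^2(\R).
\end{equation}
For $\alpha=1$, we say \emph{Lipschitz stable}. We denote by $\alpha_\Lambda(f)$ the supremum of the admissible exponents, and put $\alpha_\Lambda(f)=0$ if there are none. The dependence on $f$ cannot be avoided: in infinite dimensions, no frame has a uniform Lipschitz constant \cite{CCD}, and the constant is infinite on a dense set \cite{AAFG}.

Our starting point is the contrast between two groups of results.
\begin{itemize}
\item No lattice determines all signals \cite{AW}. Alaifari, Bartolucci, Steinerberger and Wellershoff \cite{ABSW} proved that the ambiguous signals are even dense in $L^2(\R)$. They also proved that $\varphi$ is determined by its samples on $a\Z^2$ for $a<1$, and concluded that uniqueness from samples is fragile. Wellershoff \cite{W} extended their uniqueness theorem to finite Hermite expansions on separated sets of lower density greater than one and, under geometric conditions, to signals whose Bargmann transforms have exponential type. These results are qualitative.

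\item If $|\mathcal{G}f|$ is known on all of $\R^2$, much more is available. Grohs and Rathmair \cite{GR} bound the local Lipschitz constant, for a Sobolev-type norm on the data, by means of a Cheeger constant. Stability from $H^1$ to $L^2$ holds at a dense set of signals \cite{APTW}. Stability from $L^2$ to $L^2$ holds at $\varphi$ and at finite Hermite expansions \cite{BDPTR}.
\end{itemize}
Uniqueness for all signals can be restored by leaving lattices \cite{GLR,DGLT}, and there are stability estimates from samples within Gaussian shift-invariant spaces \cite{GL}. We do not know of an earlier example of a non-zero signal satisfying \eqref{eq:stable} on a lattice, for any exponent.

\begin{question}\label{q}
Can the uniqueness theorem of \cite{ABSW} be improved to Lipschitz stability on a lattice, for $\varphi$ or for some other non-zero signal? If so, how dense must the lattice be, and how well localized can the signal be?
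\end{question}

We measure localization by the \emph{decay rate}
\[
\kappa(f):=\sup\Big\{\kappa\geq0:\ \sup_{z\in\R^2}\e^{\kappa|z|}|\mathcal{G}f(z)|<\infty\Big\}\in[0,\infty].
\]
All lattices have rank two. For a lattice $\Lambda$, we write $a=a(\Lambda)$ for the largest spacing of a family of equidistant parallel lines covering $\Lambda$. For a square lattice, this is the side length. We obtain the following results.
\begin{enumerate}
\item \emph{Every Gaussian Gabor frame has a dense linear subspace of Lipschitz stable signals.} This includes every lattice of density greater than one, however small the redundancy. Among finite unions of separated sets, the frame condition is also necessary (Theorem~\ref{thm:frames}).

\item \emph{Lipschitz stability requires exponential decay, but not too much of it.} On a lattice of density greater than one, the decay rates of the non-zero Lipschitz stable signals are exactly the numbers in $(0,\pi/a)$ (Theorem~\ref{thm:main}).

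\item \emph{Faster decay costs a precise amount of stability.} On such a lattice, every $f\neq0$ satisfies
\[
\alpha_\Lambda(f)\leq\min\Big\{1,\frac{\pi}{a\,\kappa(f)}\Big\}.
\]
For each prescribed rate in $(0,\infty)$, equality holds at all non-zero points of a dense linear subspace (Theorem~\ref{thm:main}).

\item \emph{Below density two, stable signals must have many vanishing samples.} If $f$ is Lipschitz stable on a lattice of density $D$, then $\mathcal{G}f$ vanishes on a subset of the lattice of lower density at least $2-D$ (Proposition~\ref{prop:zeros}).
\end{enumerate}

The construction exploits the fact that no phase is lost at a vanishing sample. We build a signal whose Bargmann transform $F$ has almost as many zeros as the Fock space permits, all but finitely many of them on $\Lambda$ (Section~\ref{sec:construction}). For a competitor $G$, the data at these zeros bound the residues of $G/F$. Once the poles are subtracted, we are left with a function of only exponential growth, and an arbitrarily sparse part of $\Lambda$ suffices to control its phase (Section~\ref{sec:sparse}). The stability estimates follow in Section~\ref{sec:stability} and the lower bounds in Section~\ref{sec:lower}. The main symbols are collected in Appendix~\ref{app}.

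\section{Preliminaries and main concepts}

We write $B_r(z)$ for the open disc, $B_r:=B_r(0)$, $\mathrm{d}A$ for area measure, and $z\cdot\zeta:=\re(z\bar\zeta)$. Constants implied by $\lesssim$ and $\asymp$ may depend on the sampling set, on the signal $f$ and on fixed parameters. They never depend on the competitor $g$, or on variable points and radii.

\subsection{The Fock space and its sampling sets}

For a function $F$ on $\C$, put $\wt F(z):=F(z)\e^{-\pi|z|^2/2}$. The Fock space $\Fock$ consists of the entire functions with $\|F\|:=\|\wt F\|_{L^2(\C)}<\infty$. The Bargmann transform $\mathcal{B}:L^2(\R)\to\Fock$ is unitary, and
\[
|\mathcal{G}f(x,\omega)|=|\wt{\mathcal{B}f}(x-\ii\omega)|\leq\|f\|_2;
\]
see \cite[Section~3.4]{G}. We identify $(x,\omega)$ with $x-\ii\omega$ and always write $F=\mathcal{B}f$, $G=\mathcal{B}g$. The monomials $(\pi^k/k!)^{1/2}z^k$ form an orthonormal basis of $\Fock$.

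If $\wt Y\in L^2(\C)$, the orthogonal projection of $Y$ onto $\Fock$ is
\[
\Pi Y(z)=\int_\C Y(\zeta)\,\e^{\pi z\bar\zeta-\pi|\zeta|^2}\dd A(\zeta).
\]
The kernel of the map $\wt Y\mapsto\wt{\Pi Y}$ has modulus $\e^{-\pi|z-\zeta|^2/2}$. If $Y$ is bounded and holomorphic on $B_s(z)$, the mean value property gives
\begin{equation}\label{eq:reproducing}
\int_{B_s(z)}Y(\zeta)\,\e^{\pi z\bar\zeta-\pi|\zeta|^2}\dd A(\zeta)=(1-\e^{-\pi s^2})\,Y(z).
\end{equation}

A set is \emph{separated} if the distances between its points are bounded below. Its lower density is $D^-(\Gamma):=\liminf_{r\to\infty}\inf_z\#(\Gamma\cap B_r(z))/(\pi r^2)$. If $\Lambda$ is a finite union of separated sets, then $\|\wt G\|_{\ell^2(\Lambda)}\lesssim\|G\|$. We say that $\Lambda$ \emph{generates a Gaussian Gabor frame} if
\begin{equation}\label{eq:frame}
\|\wt G\|_{\ell^2(\Lambda)}\asymp\|G\|,\qquad G\in\Fock.
\end{equation}

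\begin{theorem}[Lyubarskii, Seip, Wallst\'en \cite{L,S,SW}]\label{thm:LSW}
A set generates a Gaussian Gabor frame if and only if it is a finite union of separated sets and contains a separated set $\Gamma$ with $D^-(\Gamma)>1$.
\end{theorem}

\subsection{Weights and regular functions}

Let $\kappa\geq0$. A \emph{$\kappa$-weight} is a function $w(z)=\e^{-\kappa|z|+W(z)}$, where $W$ is continuous, real-valued and satisfies
\[
|W(z)-W(\zeta)|\lesssim\log(2+|z-\zeta|).
\]
This class is preserved under multiplication by real powers of $1+|z|$. For every $\delta>0$, we have
\begin{align}
w(z)&\lesssim\e^{(\kappa+\delta)|z-\zeta|}\,w(\zeta), && z,\zeta\in\C,\label{eq:moderate}\\
w(r\xi)&\lesssim\e^{-(\kappa-\delta)(r-t)}\,w(t\xi), && 0\leq t\leq r,\ |\xi|=1.\label{eq:radial}
\end{align}
In particular, $\e^{-(\kappa+\delta)|z|}\lesssim w(z)\lesssim\e^{-(\kappa-\delta)|z|}$. For $Z\subset\C$, let $\rho_Z(z):=\min\{1,\dist(z,Z)\}$.

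\begin{definition}\label{def:regular}
Let $\kappa>0$ and let $Z$ be separated. An entire function $F$ is \emph{$(\kappa,Z)$-regular} if there are a $\kappa$-weight $w$ and a non-zero polynomial $P$ without zeros on $Z$ such that, with $m=\deg P$,
\begin{equation}\label{eq:regular}
|\wt F(z)|\asymp w(z)\,\rho_Z(z)\,\frac{|P(z)|}{(1+|z|)^m},\qquad z\in\C.
\end{equation}
\end{definition}

The set $Z\cup P^{-1}(0)$ is separated, so \eqref{eq:regular} implies
\begin{equation}\label{eq:regprop}
|\wt F|\lesssim w,\qquad \sup_{B_1(z)}\frac{|\wt F|}{w}\gtrsim1\quad(z\in\C),\qquad
|F'(\lambda)|\e^{-\pi|\lambda|^2/2}\asymp w(\lambda)\quad(\lambda\in Z).
\end{equation}
In particular, $F\in\Fock$ and $\kappa(f)=\kappa$.

\section{Signals that vanish on a large part of the sampling set}\label{sec:construction}

\subsection{On entire functions with zeros in a prescribed set}

Entire functions of a given size are usually built by replacing a Riesz measure with point masses that have the same low moments \cite{Y,MMO}. This requires freedom in placing the zeros, whereas ours have to come from a given set. Selecting a subset at bounded distance from a lattice, as in \cite{SW}, determines $\log|\Phi|$ up to $O(|z|\log|z|)$, which is too crude to see an exponential factor. We therefore let the moment errors of neighboring cells cancel, as is done in sigma-delta quantization \cite{DD}.

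\begin{lemma}\label{lem:atom}
Let $\Gamma$ be separated with $D^-(\Gamma)>1$, and let $\kappa\geq0$. There are a set $Z\subset\Gamma$, an entire function $\Phi$ and a $\kappa$-weight $w$ such that $|\wt\Phi|\asymp w\rho_Z$ on $\C$.
\end{lemma}

\begin{proof}
\emph{Step 1: Selecting the zeros.} All squares are half-open and parallel to the axes. Choose a positive integer $\ell$ such that every square of side $\ell$ contains at least $\ell^2+1$ points of $\Gamma$. Let $M$ be a large even integer, let $L=M\ell$, and tile the plane by squares $Q$ of side $L$ with centers $c_Q\in L(\Z+\ii\Z)$. Put $V(z)=\kappa(T^2+|z|^2)^{1/2}$, with $T\geq1$ so large that $0\leq\Delta V\leq L^{-2}$, and define
\[
\mathrm{d}\mu:=\Big(1-\frac{\Delta V}{2\pi}\Big)\dd A.
\]
Then $L^2-1\leq\mu(Q)\leq L^2$. Rounding up the cumulative sums of $\mu(Q)$ along each horizontal row, we obtain integers $n_Q\in\{L^2-1,L^2\}$ and numbers $s_Q\in[0,1)$ with
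\[
n_Q-\mu(Q)=s_Q-s_{Q-L}.
\]
For $S\subset\Gamma\cap Q$ with $\#S=n_Q$, set
\[
m_Q(S):=\sum_{\lambda\in S}(\lambda-c_Q)-\int_Q(z-c_Q)\dd\mu(z)-Ls_Q.
\]
Each of the last two terms has modulus at most $L$, so $|m_Q(S)|\leq3L^3$.

We claim that, for every unit vector $\xi$, there is such a set $S$ with $\xi\cdot m_Q(S)\geq1$. Divide $Q$ into $M^2$ squares $q$ of side $\ell$ and pair them by reflection in $c_Q$. In each pair, take $\ell^2+1$ points from a square whose center satisfies $\xi\cdot(c_q-c_Q)\geq0$, and $\ell^2-1$ points from the other. Discard one point if $n_Q=L^2-1$. Then
\[
\xi\cdot m_Q(S)\geq\sum_q|\xi\cdot(c_q-c_Q)|-L^2\ell-3L\geq\frac{\ell M(M^2-1)}{12}-M^2\ell^3-3M\ell,
\]
where we used $|\xi\cdot(c_q-c_Q)|\geq L^{-1}|\xi\cdot(c_q-c_Q)|^2$. The claim follows if $M$ is large in terms of $\ell$.

We now select sets $S_Q$ successively in each half of each row, moving away from the imaginary axis, and write $m_Q=m_Q(S_Q)$. If the sum of the previous $m_Q$ in this half-row is $\Sigma$, we choose the next set so that $\Sigma\cdot m_Q\leq-|\Sigma|$. Then
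\[
|\Sigma+m_Q|^2\leq|\Sigma|^2-2|\Sigma|+9L^6,
\]
so the partial sums are uniformly bounded. Hence $m_Q=b_Q-b_{Q-L}$ for a bounded family $(b_Q)$. Let $Z:=\bigcup_QS_Q$ and $\nu:=\sum_{\lambda\in Z}\delta_\lambda-\mu$.

\emph{Step 2: A discrepancy bound.} Let $\chi$ be a real $C^2$ function supported in a disc of radius $r\geq1$, with second derivatives bounded by $r^{-2}$. Taylor's formula gives
\[
\int_Q\chi\dd\nu=\chi(c_Q)(s_Q-s_{Q-L})+Ls_Q\,\partial_x\chi(c_Q)+\nabla\chi(c_Q)\cdot(b_Q-b_{Q-L})+O(r^{-2}).
\]
Only $O(r^2)$ squares contribute. Summation by parts along the rows yields
\begin{align*}
\int\chi\dd\nu={}&\sum_Qs_Q\big(\chi(c_Q)+L\partial_x\chi(c_Q)-\chi(c_Q+L)\big)\\
&+\sum_Qb_Q\cdot\big(\nabla\chi(c_Q)-\nabla\chi(c_Q+L)\big)+O(1).
\end{align*}
There are $O(r^2)$ non-zero terms, each of size $O(r^{-2})$. Therefore
\begin{equation}\label{eq:discrepancy}
\Big|\int\chi\dd\nu\Big|\lesssim1.
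\end{equation}

\emph{Step 3: The potential.} Let $\theta$ be a smooth radial probability density supported in $B_1$, and let $\theta_k(z)=4^{-k}\theta(2^{-k}z)$. Define
\[
J_*:=(\delta_0-\theta_0)*\log|\cdot|,\qquad J_0:=(\theta_0-\theta_1)*\log|\cdot|,\qquad J_k(z):=J_0(2^{-k}z).
\]
By the mean value property, $J_*$ vanishes outside $B_1$ and the smooth function $J_0$ vanishes outside $B_2$. Also $\Delta J_k=2\pi(\theta_k-\theta_{k+1})$. From \eqref{eq:discrepancy}, we get
\[
|J_k*\nu|\lesssim1,\qquad|\nabla J_k*\nu|\lesssim2^{-k},\qquad|\theta_k*\nu|\lesssim4^{-k}.
\]
Thus $W:=\sum_{k\geq0}\big(J_k*\nu-J_k*\nu(0)\big)$ converges locally uniformly, and
\[
|W(z)-W(\zeta)|\lesssim\sum_{k\geq0}\min\{1,2^{-k}|z-\zeta|\}\lesssim\log(2+|z-\zeta|).
\]
The Laplacians telescope, so $\Delta(J_**\nu+W)=2\pi\nu$. Consequently,
\[
U:=\frac\pi2|z|^2-V+J_**\nu+W
\]
satisfies $\Delta U=2\pi\sum_{\lambda\in Z}\delta_\lambda$. By Weyl's lemma, $U$ differs by a harmonic function from the logarithm of the modulus of a Weierstrass product over $Z$. Hence $U=\log|\Phi|$ for an entire function $\Phi$. Finally, $V=\kappa|z|+O(1)$, and $J_**\nu=\log\rho_Z+O(1)$ because $Z$ is separated and $\mu$ has bounded density.
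\end{proof}

\subsection{The regular functions contain a dense subspace}

We use Lagrange interpolation in the following form. Let $\Phi$ be entire with separated zero set $Z$ and $|\Phi(z)|\gtrsim\e^{\beta|z|^2}\rho_Z(z)$. Let $H$ be entire with $|H(z)|\lesssim\e^{\beta'|z|^2}$, where $\beta'<\beta$. Then
\begin{equation}\label{eq:lagrange}
\frac{H(z)}{\Phi(z)}=\sum_{\lambda\in Z}\frac{H(\lambda)}{\Phi'(\lambda)(z-\lambda)}.
\end{equation}
Indeed, the coefficients are absolutely summable, and the difference of the two sides is entire. It tends to zero at infinity outside disjoint discs of a fixed radius around $Z$, so it vanishes by the maximum principle.

The next statement is in the spirit of Belov's completeness theorem for biorthogonal systems \cite{Belov}.

\begin{proposition}\label{prop:dense}
Let $\Gamma$ be separated with $D^-(\Gamma)>1$, and let $\kappa>0$. There is a dense linear subspace of $\Fock$ each of whose non-zero elements is $(\kappa,Z')$-regular for some $Z'\subset\Gamma$.
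\end{proposition}

\begin{proof}
Take $\Phi$, $Z$ and $w$ from Lemma~\ref{lem:atom}, and let $X$ be the linear span of the functions $\Phi_\lambda(z):=\Phi(z)/(z-\lambda)$, $\lambda\in Z$. Since $|\wt\Phi_\lambda|\lesssim w$, their norms are uniformly bounded. For a polynomial $H$, the expansion $H=\sum_\lambda H(\lambda)\Phi'(\lambda)^{-1}\Phi_\lambda$ given by \eqref{eq:lagrange} therefore converges in $\Fock$. Hence $X$ is dense.

A non-zero element of $X$ has the form $F(z)=P(z)\Phi(z)/\prod_{\lambda\in S}(z-\lambda)$, with a finite set $S\subset Z$ and a polynomial $P\neq0$. If $P$ vanishes at a point $\lambda\in Z\setminus S$, we add $\lambda$ to $S$ and multiply $P$ by $z-\lambda$. We may thus assume that $P$ has no zeros on $Z':=Z\setminus S$. Then \eqref{eq:regular} holds for $Z'$ and the weight $w(z)(1+|z|)^{\deg P-\#S}$.
\end{proof}

We also need a localized sampling inequality. Its proof follows the interpolation method of \cite{SW}.

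\begin{lemma}\label{lem:sampling}
Let $\Gamma$ be separated with $D^-(\Gamma)>1$. There is a $\delta>0$ such that
\[
|\wt G(z)|\lesssim\sup_{\lambda\in\Gamma}\e^{-\delta|z-\lambda|^2}|\wt G(\lambda)|,\qquad G\in\Fock,\ z\in\C.
\]
\end{lemma}

\begin{proof}
Choose $t>1$ with $D^-(t\Gamma)>1$ and put $\gamma=\pi(t^2-1)$. Apply Lemma~\ref{lem:atom} to $t\Gamma$ with $\kappa=0$, and rescale. This gives $Z\subset\Gamma$, a $0$-weight $w$ and an entire function $\Phi$ with $|\wt\Phi(z)|\asymp\e^{\gamma|z|^2/2}w(z)\rho_Z(z)$. For $z\notin Z$, use \eqref{eq:lagrange} with $H(\zeta)=G(\zeta)\e^{\gamma\bar z\zeta}$. Since $\rho_Z(z)\leq|z-\lambda|$, we obtain
\[
|\wt G(z)|\lesssim\sum_{\lambda\in Z}|\wt G(\lambda)|\,\e^{-\gamma|z-\lambda|^2/2}\,\frac{w(z)}{w(\lambda)}.
\]
By \eqref{eq:moderate}, the assertion holds with $\delta=\gamma/4$. For $z\in Z$, it is trivial.
\end{proof}

\section{Sparse samples control the phase of slowly growing functions}\label{sec:sparse}

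\subsection{On transversal sets}

A \emph{grating of spacing $s>0$} is a set $\{z:\xi\cdot z\in t+s\Z\}$ with $|\xi|=1$ and $t\in\R$. Thus $a(\Lambda)$ is the largest spacing of a grating containing the lattice $\Lambda$. It is the reciprocal of the length of a shortest non-zero vector in the dual lattice.

\begin{definition}\label{def:transversal}
Let $\tau,r>0$. A set $E\subset\C$ is \emph{$(\tau,r)$-transversal} if, for every grating $\mathcal{L}$ of spacing at least $\pi/\tau$, every closed disc of radius $r$ contains a point $\lambda\in E$ with $\dist(\lambda,\mathcal{L})\geq1/r$. We denote by $\tau_E$ the supremum of all $\tau$ for which this holds with some $r$, and put $\tau_E=0$ if there are none.
\end{definition}

\begin{lemma}\label{lem:split}
Every separated set $\Lambda$ with $D^-(\Lambda)>1$ has a subset $E$ such that $\tau_E>0$ and $D^-(\Lambda\setminus E)>1$. If $\Lambda$ is a lattice, one can achieve $\tau_E\geq\pi/a(\Lambda)$.
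\end{lemma}

\begin{proof}
Choose $r_0$ such that every disc of radius $r_0$ meets $\Lambda$. For a large integer $N$, let $E$ consist of one point of $\Lambda$ from each disc $B_{r_0}(\gamma)$, $\gamma\in N(\Z+\ii\Z)$. Then $D^-(\Lambda\setminus E)\geq D^-(\Lambda)-N^{-2}>1$, and every point of the plane is within $s:=N+r_0$ of $E$. If $\mathcal{L}$ has spacing at least $4s$, then every $z$ is within $2s$ of a point at distance at least $2s$ from $\mathcal{L}$. Hence $E$ is $(\pi/(4s),3s)$-transversal.

If $\Lambda=\Z v_1+\Z v_2$, take instead $E=N\Lambda+\{0,v_1,v_2\}$, with $N$ so large that $D^-(\Lambda\setminus E)>1$. Let $0<\tau<\pi/a$, and suppose that $E$ is not $(\tau,n)$-transversal for any $n$. By periodicity, the offending discs may be taken with bounded centers. We obtain gratings $\{\xi_n\cdot z\in t_n+s_n\Z\}$ with $s_n\geq\pi/\tau$ whose distances from $0$, $v_1$ and $v_2$ tend to zero. We may assume that $t_n\to0$, $\xi_n\to\xi$ and $s_n\to s\in(a,\infty]$. If $s=\infty$, then $\xi\cdot v_1=\xi\cdot v_2=0$, which is impossible. Otherwise $\xi\cdot v_1,\xi\cdot v_2\in s\Z$, so $\Lambda$ lies in a grating of spacing $s>a$. This is again impossible.
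\end{proof}

\subsection{A comparison principle for harmonic functions}

By a theorem of Boas \cite{Boas}, a harmonic function of exponential type less than $\pi$ that vanishes on $\Z^2$ is zero. We need a local estimate of this kind for transversal sets. The proof combines Beurling's method of limits of translates \cite{Beurling} with an idea from Wiman--Valiron theory \cite{Hayman}: near a suitable maximum point, the function resembles an exponential.

\begin{lemma}\label{lem:comparison}
Let $0<\tau<\tau_E$. There are $r_1,C_1>0$, depending only on $E$ and $\tau$, with the following property. Let $u$ be real-valued and harmonic near a compact set $\Omega$, and let $v:\C\to(0,\infty)$ be such that $\log v$ is $\tau$-Lipschitz. Suppose that $|u|\leq v$ on $E\cap\Omega$ and at all $z\in\Omega$ with $\overline{B_{r_1}(z)}\not\subset\Omega$. Then $|u|\leq C_1v$ on $\Omega$.
\end{lemma}

\begin{proof}
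It suffices to find $r_1$ such that
\begin{equation}\label{eq:onestep}
|u(z)|\leq\frac12\max_{|\zeta-z|\leq r_1}\e^{-\tau|\zeta-z|}|u(\zeta)|+r_1\sup_{E\cap\overline{B_{r_1}(z)}}|u|
\end{equation}
for all $z$ and all $u$ harmonic near $\overline{B_{r_1}(z)}$. Indeed, let $M$ be the maximum of $|u|/v$ on $\Omega$. Either $M\leq1$, or \eqref{eq:onestep} applies at a maximum point and gives $M\leq M/2+r_1\e^{\tau r_1}$.

Choose $\sigma>\tau$ and $r$ such that $E$ is $(\sigma,r)$-transversal. Suppose that \eqref{eq:onestep} fails for every $r_1=n\in\mathbb{N}$. After translating and normalizing, we obtain harmonic functions $u_n$ on $B_n$ and translates $E_n$ of $E$ with
\[
u_n(0)=1,\qquad|u_n(\zeta)|\leq2\e^{\tau|\zeta|},\qquad|u_n|\leq1/n\ \text{ on }E_n\cap B_n.
\]
A subsequence converges locally uniformly to a harmonic function $u$ on $\C$ with $u(0)=1$ and $|u(\zeta)|\leq2\e^{\tau|\zeta|}$. The zero set of $u$ is $(\sigma,r)$-transversal: for a given disc and grating, the points of $E_n$ provided by Definition~\ref{def:transversal} accumulate at a zero of $u$.

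Let $\psi_n(z)=\sigma(n^2+|z|^2)^{1/2}$. Its gradient is bounded by $\sigma$ and its Hessian by $\sigma/n$. As $\sigma>\tau$, the function $|u|\e^{-\psi_n}$ attains a positive maximum at some point $z_n$, and
\[
\Big|\frac{u(z_n+\zeta)}{u(z_n)}\Big|\leq\exp\Big(\nabla\psi_n(z_n)\cdot\zeta+\frac{\sigma|\zeta|^2}{2n}\Big).
\]
Along a subsequence, these quotients converge to a harmonic function $U$ with $U(0)=1$ and $|U(\zeta)|\leq\e^{p\cdot\zeta}$, where $|p|\leq\sigma$. As before, the zero set of $U$ is $(\sigma,r)$-transversal.

If $p=0$, then $U\equiv1$ has no zeros, a contradiction. If $p\neq0$, the interior gradient estimate shows that the entire function $\e^{-\bar p\zeta}\partial_\zeta U$ is bounded. Hence $U(\zeta)=\re(c\,\e^{\bar p\zeta})+c'$, and $c'=0$ because $U\to0$ as $p\cdot\zeta\to-\infty$. The zero set of $U$ is then itself a grating of spacing $\pi/|p|\geq\pi/\sigma$, again a contradiction.
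\end{proof}

\subsection{From magnitudes to the phase}

The next lemma allows a fixed finite set of poles. They will come from the polynomial in Definition~\ref{def:regular}, whose zeros need not be sampling points.

\begin{lemma}\label{lem:phase}
Let $0<\tau<\tau_E$ and $K\geq1$. Let $P\neq0$ be a polynomial of degree $m$ with all zeros in $B_{R_0}$. For $z_0\in\C$ and $R\geq2$, put $b(z):=\e^{\tau(|z-z_0|-R)}$. Suppose that $h$ is meromorphic on $B_R(z_0)$, that $Ph$ is holomorphic there, and that
\[
|Ph|\leq K(1+|z|)^m\ \text{ on }B_R(z_0),\qquad
\big||h|-1\big|\leq Kb\ \text{ on }\big(E\cap B_R(z_0)\big)\setminus B_{R_0}.
\]
Then there is a unimodular constant $c$ such that
\[
|P(z)(h(z)-c)|\lesssim\e^{-\tau R}(1+|z|)^m,\qquad z\in B_2(z_0).
\]
The implied constant does not depend on $h$, $z_0$ or $R$.
\end{lemma}

\begin{proof}
The assertion is trivial for bounded $R$, so we assume that $R$ is large.

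\emph{Step 1: Taking logarithms.} There is an $R_1>R_0$, independent of $h$, $z_0$ and $R$, such that $1/2\leq|h|\leq2$ on
\[
\Omega:=\{z:\ |z|\geq R_1,\ |z-z_0|\leq R-R_1\}.
\]
Otherwise, there are admissible functions $h_n$ and points $\zeta_n$ with $|h_n(\zeta_n)|\notin[1/2,2]$, where $\zeta_n$ is at distance at least $n$ from the origin and from the boundary of the disc of $h_n$. For large $n$, the functions $h_n(\zeta_n+\cdot)$ are holomorphic and uniformly bounded on $B_{n/2}$. By the theorems of Montel and Liouville, a subsequence converges locally uniformly to a constant. Since $E$ meets every disc of some fixed radius, this constant is unimodular. This is a contradiction.

Thus $u:=\log|h|$ is harmonic near $\Omega$, with $|u|\leq1$ on $\Omega$ and $|u|\leq2Kb$ on $E\cap\Omega$. Put $R_2:=R_1+r_1$ and
\[
T:=\max\{|u(z)|:\ z\in\Omega,\ |z|\leq R_2\},
\]
with $T=0$ if this set is empty. A point $z\in\Omega$ with $\overline{B_{r_1}(z)}\not\subset\Omega$ satisfies $|z|\leq R_2$ or $b(z)\geq\e^{-\tau R_2}$. Lemma~\ref{lem:comparison} therefore gives
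\begin{equation}\label{eq:uT}
|u(z)|\lesssim T\e^{-\tau|z|}+b(z),\qquad z\in\Omega.
\end{equation}

\emph{Step 2: Filling the hole.} Suppose that $|z_0|+R_2+7\leq R-R_1$, and let $S$ be the maximum of $|u|$ on the annulus $R_2+5\leq|z|\leq R_2+7$. On the circle $|z|=R_2+6$, we have $|h'|=|h||\nabla u|\lesssim S$ and $||h|-1|\lesssim S$. Hence $|h-c|\lesssim S$ on this circle for some unimodular $c$. The maximum principle gives
\begin{equation}\label{eq:hole}
|P(h-c)|\lesssim S\ \text{ on }B_{R_2+6},\qquad\text{and in particular}\qquad T\lesssim S.
\end{equation}

\emph{Step 3: We have $T\lesssim b(0)$.} Otherwise, there is a sequence of admissible data with $T_n/b_n(0)\to\infty$. Since $T_n\leq1$, we have $b_n(0)\to0$. This means that $R-|z_0|\to\infty$ along the sequence, so Step~2 eventually applies. By \eqref{eq:uT} and $b_n(z)\leq b_n(0)\e^{\tau|z|}$, a subsequence of $u_n/T_n$ converges locally uniformly on $\{|z|>R_1\}$ to a harmonic function $U$ with $|U(z)|\lesssim\e^{-\tau|z|}$. The holomorphic function $\partial_zU$ decays faster than any power, so its Laurent series vanishes. Hence $U=0$ and $S_n=o(T_n)$, contrary to \eqref{eq:hole}.

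\emph{Step 4: Conclusion.} As $b(0)\e^{-\tau|z|}\leq b(z)$, we now have $|u|\lesssim b$ on $\Omega$. If $|z_0|\geq R_1+3$, then $|u|\lesssim\e^{-\tau R}$ on $B_3(z_0)\subset\Omega$. Hence $|h'|\lesssim\e^{-\tau R}$ on $B_2(z_0)$, and we take $c=h(z_0)/|h(z_0)|$. If $|z_0|<R_1+3$, then $B_2(z_0)\subset B_{R_2+6}$, and \eqref{eq:hole} applies with $S\lesssim\e^{-\tau R}$.
\end{proof}

\section{Every Gaussian Gabor frame has stable signals}\label{sec:stability}

As in \cite{ADGY,GR}, we study the quotient $G/F$ and end with an inequality of Poincar\'e type. Up to and including Proposition~\ref{prop:global}, we work in the following setting. The set $\Lambda$ is separated with $D^-(\Lambda)>1$. The sets $E,Z\subset\Lambda$ are disjoint, and $\tau_E>0$. The function $F$ is $(\kappa,Z)$-regular, with $w$, $P$ and $m$ as in Definition~\ref{def:regular}, and the zeros of $P$ lie in $B_{R_0}$.

Given $G\in\Fock$, let $(\eps_\lambda)\in\ell^2(\Lambda)$ be any strictly positive sequence with
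\[
\big||\wt G(\lambda)|-|\wt F(\lambda)|\big|\leq\eps_\lambda,\qquad\text{and put}\qquad
\eps:=\|(\eps_\lambda)\|_{\ell^2},\qquad q_\lambda:=\frac{\eps_\lambda}{w(\lambda)}.
\]
Since $\eps$ can be taken arbitrarily close to $\eps_\Lambda(f,g)$, it suffices to prove estimates in terms of $\eps$, with constants independent of the sequence. We have $|\wt G(\lambda)|\lesssim w(\lambda)(1+q_\lambda)$. By Lemma~\ref{lem:sampling} and \eqref{eq:moderate}, it follows that for every fixed $M>0$,
\begin{equation}\label{eq:apriori}
|\wt G(z)|\lesssim w(z)\Big(1+\sup_{\lambda\in\Lambda}\e^{-M|z-\lambda|}q_\lambda\Big),\qquad z\in\C.
\end{equation}

\subsection{Recovering the phase locally}

\begin{lemma}\label{lem:local}
Let $0<\tau<\tau_E$ and $K\geq1$. Suppose that $z_0\in\C$ and $R\geq2$ satisfy
\[
|\wt G|\leq Kw\ \text{ on }B_R(z_0),\qquad q_\lambda\leq K\e^{\tau(|\lambda-z_0|-R)}\ \text{ for }\lambda\in\Lambda\cap B_R(z_0).
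\]
Then there is a unimodular $c$ such that $|\wt G-c\wt F|\lesssim\e^{-\tau R}w$ on $B_2(z_0)$.
\end{lemma}

\begin{proof}
Fix $\sigma\in(\tau,\tau_E)$ and put $R':=\tau R/\sigma$. We may assume that $2\leq R'\leq R-1$, since the assertion is trivial for bounded $R$. For $\lambda\in Z$, write $\lambda-z_0=|\lambda-z_0|\xi_\lambda$ with $|\xi_\lambda|=1$, and define
\[
h_1(z):=\sum_{\lambda\in Z\cap B_R(z_0)}\frac{G(\lambda)}{F'(\lambda)}\,\frac{\exp\big(\sigma\overline{\xi_\lambda}(z-\lambda)\big)}{z-\lambda},\qquad h:=\frac GF-h_1.
\]
Then $Ph$ is holomorphic on $B_R(z_0)$. Because $F$ vanishes on $Z$, we have $|\wt G(\lambda)|\leq\eps_\lambda$ there, and \eqref{eq:regprop} gives $|G(\lambda)/F'(\lambda)|\lesssim q_\lambda$. The exponential factor has modulus at most $\e^{\sigma|z-z_0|-\sigma|\lambda-z_0|}$. Summing over the separated set $Z$, we find
\begin{equation}\label{eq:h1}
\rho_Z(z)|h_1(z)|\lesssim\e^{\sigma|z-z_0|-\tau R}=\e^{\sigma(|z-z_0|-R')}.
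\end{equation}
Together with \eqref{eq:regular} and the bound on $G$, this yields $\rho_Z|Ph|\lesssim(1+|z|)^m$ on $B_{R'+1}(z_0)$. The maximum principle on small disjoint discs around the points of $Z$ removes the factor $\rho_Z$:
\[
|Ph|\lesssim(1+|z|)^m\quad\text{on }B_{R'}(z_0).
\]
For $\lambda\in E\setminus B_{R_0}$, we have $\rho_Z(\lambda)\gtrsim1$ and $|\wt F(\lambda)|\asymp w(\lambda)$. If also $\lambda\in B_{R'}(z_0)$, then
\[
\big||h(\lambda)|-1\big|\lesssim q_\lambda+|h_1(\lambda)|\lesssim\e^{\sigma(|\lambda-z_0|-R')}.
\]
Lemma~\ref{lem:phase}, applied with $\sigma$ and $R'$, provides a unimodular $c$ with $|P(h-c)|\lesssim\e^{-\tau R}(1+|z|)^m$ on $B_2(z_0)$. Since $G-cF=F(h-c)+Fh_1$, the assertion follows from \eqref{eq:regular} and \eqref{eq:h1}.
\end{proof}

\subsection{Recovering the phase globally}

\begin{lemma}\label{lem:glue}
Let $\Omega$ be the plane or a disc centered at the origin, and let $\eta:\C\to(0,\infty)$ be such that $\log\eta$ is $\tau$-Lipschitz. Suppose that for each $z_0\in\Omega$ there is a unimodular $c(z_0)$ with
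\begin{equation}\label{eq:localphase}
|\wt G-c(z_0)\wt F|\lesssim\eta(z_0)\,w\quad\text{on }B_2(z_0).
\end{equation}
Then, for $z=r\xi\in\Omega$ with $r\geq0$ and $|\xi|=1$,
\[
|\wt G(z)-c(0)\wt F(z)|\lesssim w(z)\Big(\eta(0)+\int_0^r\eta(t\xi)\dd t\Big).
\]
\end{lemma}

\begin{proof}
If $\zeta,\zeta'\in\Omega$ and $|\zeta-\zeta'|\leq1$, then \eqref{eq:localphase} holds on $B_1(\zeta)$ for both points. By \eqref{eq:regprop}, it follows that $|c(\zeta)-c(\zeta')|\lesssim\eta(\zeta)$. We sum this over the points $0,\xi,2\xi,\dots,\lfloor r\rfloor\xi,z$. As $\eta$ varies by a bounded factor on unit intervals, we get
\[
\eta(z)+|c(z)-c(0)|\lesssim\eta(0)+\int_0^r\eta(t\xi)\dd t.
\]
Now use \eqref{eq:localphase} at $z_0=z$ and $|\wt F|\lesssim w$.
\end{proof}

\begin{proposition}\label{prop:global}
In the above setting, $\alpha_\Lambda(f)\geq\min\{1,\tau_E/\kappa\}$. If $\kappa<\tau_E$, then $f$ is Lipschitz stable on $\Lambda$.
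\end{proposition}

\begin{proof}
\emph{The Lipschitz estimate.} Let $\kappa<\tau<\tau_E$ and define
\[
\eta(z):=\sup_{\lambda\in\Lambda}\e^{-\tau|z-\lambda|}q_\lambda.
\]
By \eqref{eq:moderate}, we have $\eta(z)w(z)\lesssim\sup_\lambda\e^{-(\tau-\kappa)|z-\lambda|/2}\eps_\lambda$. Thus $\eta$ is finite, $\log\eta$ is $\tau$-Lipschitz, and
\begin{equation}\label{eq:etaw}
\|\eta w\|_{L^2(\C)}+\|\eta w\|_{L^\infty(\C)}\lesssim\eps.
\end{equation}
By \eqref{eq:apriori}, $|\wt G|\lesssim(1+\eta)w$. If $\eta(z_0)\geq\e^{-2\tau}$, this already gives \eqref{eq:localphase} with $c(z_0)=1$. Otherwise, $\eta(z_0)=\e^{-\tau R}$ for some $R>2$. Then $\eta\leq1$ on $B_R(z_0)$ and $q_\lambda\leq\e^{\tau(|\lambda-z_0|-R)}$, so \eqref{eq:localphase} follows from Lemma~\ref{lem:local}. Hence Lemma~\ref{lem:glue} applies with $\Omega=\C$.

Put $I(r\xi):=\int_0^r\eta(t\xi)\dd t$. By \eqref{eq:radial} for the $\kappa$-weight $(1+|z|)^{1/2}w(z)$,
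\[
(1+r)^{1/2}(wI)(r\xi)\lesssim\int_0^r\e^{-\kappa(r-t)/2}(1+t)^{1/2}(\eta w)(t\xi)\dd t.
\]
Young's inequality in $r$, integration in $\xi$ and \eqref{eq:etaw} give
\[
\|wI\|_{L^2(\C)}^2\lesssim\int_0^{2\pi}\!\!\int_0^\infty(1+t)\,(\eta w)(t\e^{\ii\vartheta})^2\dd t\dd\vartheta\lesssim\eps^2.
\]
Since also $\eta(0)\|w\|_{L^2(\C)}\lesssim\eps$, we conclude that $\|G-c(0)F\|\lesssim\eps$.

\emph{The H\"older estimate.} Let $0<\tau<\min\{\kappa,\tau_E\}$ and $\kappa'>\kappa$. It suffices to show that $d(f,g)\lesssim\eps+\eps^{\tau/\kappa'}$. If $\eps\geq1$, then \eqref{eq:frame} gives $d(f,g)\leq\|F\|+\|G\|\lesssim\eps$.

Otherwise, write $\eps=\e^{-\kappa'R}$ with $R>0$. Then $q_\lambda\lesssim\e^{\kappa'(|\lambda|-R)}$ for all $\lambda$. By \eqref{eq:apriori} with $M=\kappa'$, we have $|\wt G|\lesssim w$ on $B_{R+2}$. Moreover, $q_\lambda\lesssim\e^{\tau(|\lambda|-R)}$ for $\lambda\in\Lambda\cap B_{R+2}$. For $z_0\in B_R$, we can thus apply Lemma~\ref{lem:local} with the radius $R+2-|z_0|$. This proves \eqref{eq:localphase} on $\Omega=B_R$ with $\eta(z)=\e^{\tau(|z|-R)}$, and Lemma~\ref{lem:glue} gives $|\wt G-c(0)\wt F|\lesssim\eta w$ on $B_R$. For $\lambda\in\Lambda\setminus B_R$, we have $\eta(\lambda)\geq1$ and therefore
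\[
|\wt G(\lambda)-c(0)\wt F(\lambda)|\leq\eps_\lambda+2|\wt F(\lambda)|\lesssim\eps_\lambda+\eta(\lambda)w(\lambda).
\]
The sequence $\e^{\tau|\lambda|}w(\lambda)$ is square-summable because $\tau<\kappa$. By \eqref{eq:frame},
\[
\|G-c(0)F\|\lesssim\eps+\e^{-\tau R}=\eps+\eps^{\tau/\kappa'}.\qedhere
\]
\end{proof}

\subsection{The sampling sets that admit stable signals}

\begin{theorem}\label{thm:frames}
Let $\Lambda\subset\R^2$ be a finite union of separated sets. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda$ generates a Gaussian Gabor frame.
\item[(ii)] There is a dense linear subspace of $L^2(\R)$ all of whose elements are Lipschitz stable on $\Lambda$.
\item[(iii)] Some $f\in L^2(\R)$ is Lipschitz stable on $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Adding samples preserves Lipschitz stability, so by Theorem~\ref{thm:LSW} we may suppose that $\Lambda$ is separated with $D^-(\Lambda)>1$. Take $E$ from Lemma~\ref{lem:split}, choose $0<\kappa<\tau_E$, and apply Proposition~\ref{prop:dense} to $\Lambda\setminus E$. The non-zero signals in the resulting subspace are Lipschitz stable by Proposition~\ref{prop:global}, and the zero signal is by \eqref{eq:frame}. This proves (ii), which implies (iii).

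Assume (iii). For $g\in L^2(\R)$ and $t>0$, we have
\[
t\|g\|_2-\|f\|_2\leq d(f,tg)\lesssim t\|\mathcal{G}g\|_{\ell^2(\Lambda)}+\|\mathcal{G}f\|_{\ell^2(\Lambda)}.
\]
Dividing by $t$ and letting $t\to\infty$ gives the lower frame bound.
\end{proof}

\section{Localization limits stability on lattices}\label{sec:lower}

In this section, $\Lambda$ is a lattice, $a=a(\Lambda)$ and $\kappa_0:=\pi/a$. Rotations act unitarily on $\Fock$ and preserve decay rates, so we may assume that $\Lambda\subset\R+\ii a\Z$. The function
\[
\Theta(z):=\e^{\kappa_0z}
\]
is then real on $\Lambda$. The dense set of counterexamples in \cite{ABSW} is produced by the multipliers $1\pm\ii\delta\Theta$, which give two signals near $f$ with the same data. To bound the stability at $f$, we need competitors whose data are much closer to those of $f$ itself. We obtain them by cutting off multipliers built from $\Theta$ and projecting back to $\Fock$.

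\subsection{On the H\"older exponent}

\begin{proposition}\label{prop:holder}
If $f\neq0$ and $\kappa(f)>\kappa_0$, then $\alpha_\Lambda(f)\leq\kappa_0/\kappa(f)$.
\end{proposition}

\begin{proof}
Let $\kappa_0<\kappa<\kappa'<\kappa(f)$. For large $R$, put $\delta:=\e^{-\kappa_0R}$ and
\[
Y_R(z):=\mathbf{1}_{\{\re z<R\}}\,\e^{\ii\delta\Theta(z)}F(z),\qquad G_R:=\Pi Y_R,\qquad g_R:=\mathcal{B}^{-1}G_R.
\]
Since $\delta|\Theta(z)|\leq1$ for $\re z<R$, we have $|\wt Y_R(z)|\lesssim\e^{-\kappa'|z|}$ uniformly in $R$. Given $z$, let $s:=|\re z-R|$. The function $Y_R$ is holomorphic on $B_s(z)$, so \eqref{eq:reproducing} gives
\[
|\wt G_R(z)-\wt Y_R(z)|\leq\e^{-\pi s^2}|\wt Y_R(z)|+\int_{|\zeta-z|\geq s}|\wt Y_R(\zeta)|\e^{-\pi|z-\zeta|^2/2}\dd A(\zeta)\lesssim\e^{-\kappa'|z|-s^2}.
\]
As $|z|\geq R-s$, it follows that
\begin{equation}\label{eq:GR}
|\wt G_R(z)-\wt Y_R(z)|\lesssim\e^{-\kappa R}\,\e^{-(\kappa'-\kappa)|z|},\qquad z\in\C.
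\end{equation}
Let $\lambda\in\Lambda$. If $\re\lambda<R$, then $|Y_R(\lambda)|=|F(\lambda)|$. If $\re\lambda\geq R$, then $Y_R(\lambda)=0$ and $|\wt F(\lambda)|\lesssim\e^{-\kappa R}\e^{-(\kappa'-\kappa)|\lambda|}$. Therefore
\[
\eps_\Lambda(f,g_R)\lesssim\e^{-\kappa R}.
\]

On the other hand, \eqref{eq:GR} and $\kappa>\kappa_0$ show that $G_R(z)=F(z)(1+\ii\delta\Theta(z))+o(\delta)$ for each fixed $z$ as $R\to\infty$. Choose $z_1,z_2$ with $F(z_1)F(z_2)\neq0$ and $\Theta(z_1)\neq\Theta(z_2)$. The bounded linear functional
\[
H\mapsto\frac{H(z_1)}{F(z_1)}-\frac{H(z_2)}{F(z_2)}
\]
vanishes at $F$, and its value at $G_R$ is $\ii\delta(\Theta(z_1)-\Theta(z_2))+o(\delta)$. Hence $d(f,g_R)\gtrsim\e^{-\kappa_0R}$ for large $R$. Thus \eqref{eq:stable} forces $\alpha\kappa\leq\kappa_0$. Let $\kappa\to\kappa(f)$.
\end{proof}

\subsection{On Lipschitz stable signals}

The remaining lower bounds rest on a linearization.

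\begin{lemma}\label{lem:linear}
Let $f$ be Lipschitz stable on $\Lambda$. For all $H\in\Fock$ and all real sequences $(t_\lambda)$,
\[
\dist(H,\C F)\lesssim\Big(\sum_{\lambda\in\Lambda}|\wt H(\lambda)-t_\lambda\wt F(\lambda)|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $s>0$ and $G=F+\ii sH$, we have $d(f,g)\geq s\dist(H,\C F)$. The quotient $s^{-1}\big||\wt G(\lambda)|-|\wt F(\lambda)|\big|$ is dominated by the square-summable sequence $|\wt H(\lambda)|$. Since $|1+\ii st_\lambda|=1+O(s^2)$ for fixed $\lambda$, its limit as $s\downarrow0$ is at most $|\wt H(\lambda)-t_\lambda\wt F(\lambda)|$. Apply dominated convergence.
\end{proof}

The first half of the next proof parallels the classical passage from a Poincar\'e inequality to exponential concentration \cite{GM}. Localization of the reproducing kernel is also used to bound stability constants in \cite{FG}.

\begin{proposition}\label{prop:window}
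If $f\neq0$ is Lipschitz stable on $\Lambda$, then $0<\kappa(f)<\kappa_0$.
\end{proposition}

\begin{proof}
Let $j\in\{0,1\}$ and $0<\delta\leq1$. Let $\chi>0$ be such that $\log\chi$ is $\delta$-Lipschitz, put $Y:=\chi\Theta^jF$, and assume that $\wt Y\in L^2(\C)$. We claim that
\begin{equation}\label{eq:angle}
\dist_{L^2(\C)}(\wt Y,\C\wt F)\leq C_2\,\delta\,\|\wt Y\|_{L^2(\C)},
\end{equation}
with $C_2$ independent of $\chi$ and $\delta$. Let $H:=\Pi Y$. By \eqref{eq:reproducing} with $s\to\infty$, the kernel of $\Pi$ reproduces $\Theta^jF$. Since $|\chi(\zeta)-\chi(z)|\leq\delta|z-\zeta|\e^{|z-\zeta|}\chi(\zeta)$, we obtain
\[
|\wt H-\wt Y|\leq\delta\,|\wt Y|*k,\qquad k(z):=|z|\,\e^{|z|-\pi|z|^2/2}.
\]
We have $(|\wt Y|*k)^2\leq\|k\|_1\,|\wt Y|^2*k$ and $\sup_\zeta\sum_\lambda k(\lambda-\zeta)<\infty$. Hence the norms of $\wt H-\wt Y$ in $L^2(\C)$ and in $\ell^2(\Lambda)$ are both $\lesssim\delta\|\wt Y\|_2$. Lemma~\ref{lem:linear} with $t_\lambda=\chi(\lambda)\Theta(\lambda)^j$ now proves \eqref{eq:angle}.

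Restrict to $\delta$ with $C_2\delta\leq1/2$. Then every locally uniformly bounded sequence of such functions $\wt Y_n$ is bounded in $L^2(\C)$. Otherwise, a subsequence of $\wt Y_n/\|\wt Y_n\|_2$ would tend weakly to zero, and its distance from $\C\wt F$ would tend to one, contrary to \eqref{eq:angle}.

First take $j=0$, a fixed such $\delta$, and $\chi_n(z)=\e^{\delta\min\{|z|,n\}}$. Monotone convergence gives $\e^{\delta|z|}\wt F\in L^2(\C)$. Since $|\wt F|\leq|\wt F|*\e^{-\pi|\cdot|^2/2}$, the Cauchy--Schwarz inequality yields $\kappa(f)\geq\delta>0$.

Next suppose that $\kappa(f)\geq\kappa_0$. Take $j=1$ and $\chi_n(z)=\e^{-|z|/n}$ with $n$ large, so that $\wt Y_n\in L^2(\C)$. Monotone convergence gives $\Theta\wt F\in L^2(\C)$, and then $\wt Y_n\to\Theta\wt F$ in $L^2(\C)$. By \eqref{eq:angle} with $\delta=1/n$, the function $\Theta F$ is a constant multiple of $F$. This is impossible.
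\end{proof}

Our examples vanish on a subset of $\Lambda$ of density one. A dimension count shows that this is nearly forced when the density of $\Lambda$ is close to one.

\begin{proposition}\label{prop:zeros}
Let $f$ be Lipschitz stable on a lattice $\Lambda$ of density $D$, and let $Z_f:=\{\lambda\in\Lambda:F(\lambda)=0\}$. Then $D^-(Z_f)\geq2-D$.
\end{proposition}

\begin{proof}
Suppose that $D+D^-(Z_f)<2\beta$ for some $\beta\in(0,1)$. There are discs $B=B_r(z_0)$, with $r$ arbitrarily large, such that
\[
\#(\Lambda\cap B)+\#(Z_f\cap B)+2<2N,\qquad N:=\lfloor\beta\pi r^2\rfloor.
\]
The functions $H(z)=\e^{\pi\bar z_0z-\pi|z_0|^2/2}p(z-z_0)$, where $p$ is a polynomial of degree less than $N$, form a real vector space of dimension $2N$. They satisfy $|\wt H(z)|=|\wt p(z-z_0)|$. The requirement $H(\lambda)\in\R F(\lambda)$ is one real linear condition if $\lambda\notin Z_f$, and two if $\lambda\in Z_f$. Hence some such $H$ with $\|H\|=1$ is orthogonal to $F$ and meets this requirement for all $\lambda\in\Lambda\cap B$. With $x=\pi|z-z_0|^2$, the Cauchy--Schwarz inequality gives
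\[
|\wt H(z)|^2\leq\e^{-x}\sum_{k<N}\frac{x^k}{k!}\leq\beta^{-N}\e^{-(1-\beta)x}.
\]
By Lemma~\ref{lem:linear}, with $t_\lambda=0$ outside $B$,
\[
1\lesssim\sum_{\lambda\in\Lambda\setminus B}|\wt H(\lambda)|^2\lesssim r\exp\Big(\pi r^2\big(\beta\log(1/\beta)-(1-\beta)\big)\Big).
\]
Since $\beta\log(1/\beta)<1-\beta$, this fails for large $r$.
\end{proof}

\subsection{Answering Question~\ref{q}}

By Theorem~\ref{thm:frames}, a lattice has Lipschitz stable signals exactly when its density exceeds one. For these lattices, the examples and the lower bounds match. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}[Main result]\label{thm:main}
Let $\Lambda\subset\R^2$ be a lattice of density greater than one, and let $a=a(\Lambda)$.
\begin{enumerate}
\item[(i)] Every non-zero $f\in L^2(\R)$ satisfies
\[
\alpha_\Lambda(f)\leq\min\Big\{1,\frac{\pi}{a\,\kappa(f)}\Big\}.
\]
If such an $f$ is Lipschitz stable on $\Lambda$, then $0<\kappa(f)<\pi/a$.
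\item[(ii)] For every $\kappa\in(0,\infty)$, there is a dense linear subspace $X_\kappa\subset L^2(\R)$ such that
\[
\kappa(f)=\kappa\quad\text{and}\quad\alpha_\Lambda(f)=\min\Big\{1,\frac{\pi}{a\kappa}\Big\}\qquad\text{for all }f\in X_\kappa\setminus\{0\}.
\]
If $\kappa<\pi/a$, then every $f\in X_\kappa$ is Lipschitz stable on $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:holder} and~\ref{prop:window}. For (ii), Lemma~\ref{lem:split} provides $E\subset\Lambda$ with $\tau_E\geq\pi/a$ and $D^-(\Lambda\setminus E)>1$. Let $X_\kappa$ be the preimage under $\mathcal{B}$ of the subspace that Proposition~\ref{prop:dense} associates with $\Lambda\setminus E$ and $\kappa$. Its non-zero elements have decay rate $\kappa$ by \eqref{eq:regprop}. Proposition~\ref{prop:global} gives the lower bound for $\alpha_\Lambda(f)$ and the Lipschitz estimate, the case $f=0$ being \eqref{eq:frame}. The upper bound is part (i).
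\end{proof}

\subsection{Discussion of Theorem~\ref{thm:main}}

\begin{enumerate}
\item The theorem is compatible with the density of counterexamples proved in \cite{ABSW}. Let $f$ be Lipschitz stable, and let $g^+$ and $g^-$ have the same data on $\Lambda$. Then
\[
d(g^+,g^-)\leq d(f,g^+)+d(f,g^-)\lesssim\eps_\Lambda(f,g^+)\lesssim\|f-g^+\|_2.
\]
Ambiguous signals accumulate at $f$, but the size of their ambiguity is at most proportional to their distance from $f$.

\item The signal in the uniqueness theorem of \cite{ABSW} has to be replaced in order to obtain \eqref{eq:stable}. The Gaussian has decay rate $\infty$, as do the signals treated in \cite{W}, so part (i) leaves no positive exponent for them on any lattice.

\item The subspaces $X_\kappa$ depend on $\Lambda$. Below density two, Proposition~\ref{prop:zeros} shows that every Lipschitz stable signal is tied to the lattice through its zeros. Our stability constants depend on the signal, and the compactness arguments in Section~\ref{sec:sparse} give no explicit values for them.

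\item The number $\alpha_\Lambda(f)$ is a supremum. At $\kappa=\pi/a$, it equals one on $X_\kappa\setminus\{0\}$ and is not attained, by part (i). For $\kappa>\pi/a$, we have not decided whether some signal of decay rate $\kappa$ satisfies \eqref{eq:stable} with the endpoint exponent $\pi/(a\kappa)$ itself.
\end{enumerate}

\appendix
\section{List of symbols}\label{app}
\begin{itemize}
\item $d(f,g)$, $\eps_\Lambda(f,g)$: distances between signals and between their sampled magnitudes.
\item $\alpha_\Lambda(f)$: supremum of the exponents in \eqref{eq:stable}.
\item $\kappa(f)$: exponential decay rate of $\mathcal{G}f$.
\item $a(\Lambda)$: largest spacing of a grating containing the lattice $\Lambda$.
\item $\wt F$: the function $F(z)\e^{-\pi|z|^2/2}$.
\item $\Pi$: orthogonal projection onto $\Fock$.
\item $D^-$: lower Beurling density.
\item $\rho_Z$: distance to $Z$, truncated at one.
\item $\tau_E$: transversality index from Definition~\ref{def:transversal}.
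\end{itemize}

\end{document}
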